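\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\F}{{}_2F_1}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{Cascaded Nakagami-Hoyt Channels:\\ Exact High-SNR Capacity and Lyapunov Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiple-input multiple-output (MIMO) channel whose matrix is a product of independent Nakagami-\textit{q} (Hoyt) matrices with iid entries is studied, with noise at the final receiver only. The number of factors, their rectangular dimensions and their fading parameters are arbitrary, so that keyholes are included. For $0<q<1$ the gain of a factor depends on the signal subspace handed on by the preceding ones. It is proved that, for the mean log-determinant, this subspace can be replaced exactly by one number in $[0,1]$, which performs a Markov chain with an explicit hypergeometric kernel. This determines the ergodic capacity up to a term that vanishes at high signal-to-noise ratio (SNR). For identically distributed square factors all Lyapunov exponents follow in closed form, in every dimension. They interpolate between Newman's real and Forrester's complex values, and each is strictly increasing in $q$. For such factors with $q>0$ the limiting distribution of the signal subspace is also found.
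\end{abstract}

\begin{IEEEkeywords}
Channel capacity, Hoyt distribution, improper Gaussian matrices, keyhole channels, Lyapunov exponents, MIMO channels, products of random matrices.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{radio} signal often meets several clusters of scatterers, or several amplifying relays, before it is received. The channel matrix is then a product $\bG=\bH_n\cdots\bH_1$ with one factor for each link \cite{Muller}. A small intermediate dimension limits the rank of $\bG$ and acts as a keyhole \cite{Chizhik}. At high SNR the capacity is governed by this rank and by the mean logarithm of the product of the nonzero eigenvalues of $\bG^\dag\bG$ \cite{LTV}. In a long cascade the eigenvalues grow or decay exponentially. Their rates, the Lyapunov exponents, determine how the individual eigenchannels scale with the number of links \cite{SCW}.

For Rayleigh links these quantities are well understood. The eigenvalue density of the product is known exactly \cite{AIK}, and there are simple capacity bounds which become tight at high SNR \cite{Wei}. The Lyapunov spectrum was computed by Newman \cite{Newman} for real Gaussian factors and by Forrester \cite{Forrester} for complex ones. One-sided correlations, rectangular factors and general isotropic factors are treated in \cite{Forrester,Kargin,Ipsen,Reddy}. These calculations use the invariance of each factor under the whole orthogonal group in the real case, or the whole unitary group in the complex case. The links then contribute independently. Without such invariance one has to follow a Markov chain of subspaces, and the explicit solutions known to us are mostly for special $2\times2$ matrices \cite{MTW,CLTT}.

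Nakagami-$q$ fading \cite{Hoyt} joins the real and complex cases by giving unequal variances to the real and imaginary parts of the entries. A single $2\times2$ link was analyzed by Fraidenraich \textit{et al.} \cite{FLC}. Kumar and Pandey \cite{KP} solved the single link of any size by identifying it with the crossover between the Laguerre orthogonal and unitary ensembles. They obtained the capacity by integrating a Laguerre series, observed numerically that it increases with $q$, and named keyhole channels as a direction for further work.

Here we ask how the effect of $q$ propagates when such links are placed one after another. The eigenvalue statistics of \cite{KP} do not decide this. For $0<q<1$ the channel matrix is complex but is invariant only under real rotations. It acts as a Hoyt channel on a real input vector, and as a Rayleigh channel on a vector $v$ with $v^Tv=0$. The gain of each link therefore depends on all earlier links. We have not found this question treated in the literature.

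A $k$-dimensional signal subspace carries $k$ numbers which measure how close it is to being real. Our main result is that a random convex combination of these numbers evolves according to an explicit scalar Markov kernel, and that the mean logarithmic gain of a link depends only on the law of this combination. The high-SNR capacity of any finite cascade is thereby reduced to a one-dimensional recursion, whatever the numbers of antennas. For identical square links the recursion is reversible, and its equilibrium gives the whole Lyapunov spectrum. The reduction is an intertwining of Markov kernels, a notion familiar from \cite{RP}. Its proof combines three classical tools: Price's theorem \cite{Bos}, Cayley's $\Omega$ operator, and the Euler-Poisson equations satisfied by Carlson's Dirichlet averages \cite{Carlson}.

Sec.~\ref{secModel} defines the cascade and Sec.~\ref{secChain} gives the scalar reduction. It is applied to the capacity in Sec.~\ref{secCap} and to long cascades in Sec.~\ref{secLyap}. Sec.~\ref{secConc} lists what remains open. The longer proofs are in Appendices \ref{appPDE}--\ref{appGr}.

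\section{Cascaded Nakagami-$q$ Channel}
\label{secModel}

Let $\bH_1,\dots,\bH_n$ be independent, with $\bH_l$ of size $N_l\times N_{l-1}$. The entries of $\bH_l$ are independent and identically distributed (iid). Their real and imaginary parts are independent zero-mean Gaussians with variances $(1+b_l)/2$ and $(1-b_l)/2$, where
\begin{equation}
b_l=\frac{1-q_l^2}{1+q_l^2},\qquad 0\le q_l\le1 .
\end{equation}
Thus $b$ is the quantity $e^{-\tau}$ of \cite{KP}. Rayleigh fading has $q=1$, $b=0$, and one-sided Gaussian fading has $q=0$, $b=1$. The entries have unit mean power, since other choices only rescale the product.

Put $\bG_l=\bH_l\cdots\bH_1$ and $\bG=\bG_n$. The received vector is $\mathbf{y}=\bG\mathbf{x}+\mathbf{n}$, with standard circular Gaussian noise $\mathbf{n}$ and $\E[\mathbf{x}^\dag\mathbf{x}]\le\mathcal{P}$. Only the receiver knows $\bG$. By concavity and invariance under real rotations the isotropic input is optimal, and the ergodic capacity in nats is \cite{Telatar}
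\begin{equation}
\mathcal{C}=\E\sum_{i=1}^k\ln\Big(1+\frac{\mathcal{P}}{N_0}\lambda_i\Big),\qquad k=\min(N_0,\dots,N_n).
\end{equation}
Here $\lambda_1\ge\dots\ge\lambda_k$ are the nonzero eigenvalues of $\bG^\dag\bG$, whose rank is $k$ almost surely. Monotone convergence gives, for a fixed cascade and $\mathcal{P}\to\infty$,
\begin{equation}
\label{highSNR}
\mathcal{C}=k\ln\frac{\mathcal{P}}{N_0}+\mathcal{D}+o(1),\qquad \mathcal{D}=\mathcal{D}(\bG)=\E\ln(\lambda_1\cdots\lambda_k).
\end{equation}

Choose $p$ with $N_p=k$, and write $\bG=\bA\bG_p$ with $\bA=\bH_n\cdots\bH_{p+1}$. Empty products are identity matrices. Then $\lambda_1\cdots\lambda_k=\det(\bA^\dag\bA)\det(\bG_p\bG_p^\dag)$, so that
\begin{equation}
\label{split}
\mathcal{D}(\bG)=\mathcal{D}(\bH_n\cdots\bH_{p+1})+\mathcal{D}(\bH_1^T\cdots\bH_p^T).
\end{equation}
Both terms belong to cascades which start from their smallest dimension. It is therefore enough to treat $N_0=k$.

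\section{Signal Subspace and Scalar Markov Chain}
\label{secChain}

Let $N\ge k$, and let $\bw$ be a complex symmetric $k\times k$ matrix with operator norm at most $1$. We say that an $N\times k$ matrix $\bZ$ is of type $(N,\bw)$ if its rows are iid zero-mean Gaussian vectors with
\begin{equation}
\E[Z_{1i}\overline{Z}_{1j}]=\delta_{ij},\qquad \E[Z_{1i}Z_{1j}]=w_{ij}.
\end{equation}
We write $s=(s_1,\dots,s_k)\in[0,1]^k$ for the squared singular values of $\bw$. For unitary $\mathbf{U}$ the matrix $\bZ\mathbf{U}$ is of type $(N,\mathbf{U}^T\bw\mathbf{U})$. By the Takagi factorization we may thus take $\bw=\mathrm{diag}(\sqrt{s_i})$ without changing $\det\bZ^\dag\bZ$ or the column space of $\bZ$.

If the columns of $\bV$ are an orthonormal basis of a $k$-dimensional complex subspace $\mathcal{V}$, let $r(\mathcal{V})\in[0,1]^k$ be the squared singular values of $\bV^T\bV$. They do not depend on the basis, and they all equal $1$ when $\mathcal{V}$ has a real basis. We write $r(\bZ)$ when $\mathcal{V}$ is the column space of $\bZ$. In statistics these are the squared sample impropriety coefficients; see \cite{CLM}. If $\bH$ is a Hoyt matrix with $N$ rows and parameter $b$, then
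\begin{equation}
\label{HV}
\bH\bV\ \text{ is of type }\ (N,\,b\,\bV^T\bV),\qquad s=b^2r(\mathcal{V}).
\end{equation}

For a continuous function $f$ on $[0,1]$ define the Dirichlet average
\begin{equation}
\langle f\rangle(s)=\E f(s_1\eta_1^2+\dots+s_k\eta_k^2),
\end{equation}
where $\eta$ is uniform on the unit sphere of $\mathbb{R}^k$. We use the abbreviations
\begin{equation}
a=\frac{N-k+1}{2},\qquad c=\frac{N+1}{2},\qquad h=\frac{k+1}{2},\qquad \Psi_k(N)=\sum_{i=0}^{k-1}\psi(N-i),
\end{equation}
with $\psi$ the digamma function, and write $(a)_m$ for the rising factorial.

Two scalar objects describe a link; their dependence on $k$ is left implicit. The first is the loss function
\begin{equation}
\label{loss}
L_N(x)=\frac12\sum_{m=1}^\infty\frac{(k/2)_m}{(c)_m}\frac{x^m}{m}
=\frac12\int_0^1(1-t)^{c-1}\big[(1-tx)^{-k/2}-1\big]\frac{dt}{t}.
\end{equation}
Equivalently $L_N(x)=-\frac12\E\ln(1-xB)$ with $B\sim\Beta(k/2,a)$. It is continuous and strictly increasing on $[0,1]$, with $L_N(0)=0$ and $L_N(1)=\frac12[\psi(c)-\psi(a)]$.

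The second is a Markov kernel on $[0,1]$. For $N>k$ and $x<1$ it is
\begin{equation}
\label{Q}
Q_N(x,dx')=(1-x)^a\,\F(a,c;h;xx')\,\frac{x'^{\,h-1}(1-x')^{c-h-1}}{\mathrm{B}(h,c-h)}\,dx',
\end{equation}
where $\mathrm{B}$ is the beta function. For $N=k$ or $x=1$ it is the point mass at $1$. To sample (\ref{Q}), draw an integer $m\ge0$ with probability $(1-x)^a(a)_mx^m/m!$ and then take $x'\sim\Beta(h+m,c-h)$. Mixtures of this form are known from the multiple correlation coefficient \cite{Gurland}. The integer $m$ increases stochastically with $x$ and tends to infinity as $x\to1$. Hence the operator $Q_Nf(x)=\int f(x')Q_N(x,dx')$ preserves continuity and monotonicity of functions on $[0,1]$.

We can now state the basic result. \textit{For all $N\ge k\ge1$, every $\bZ$ of type $(N,\bw)$ and every continuous $f$ on $[0,1]$,}
\begin{align}
\label{gain}
\E\ln\det\bZ^\dag\bZ&=\Psi_k(N)-\langle L_N\rangle(s),\\
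\label{inter}
\E\big[\langle f\rangle(r(\bZ))\big]&=\langle Q_Nf\rangle(s).
\end{align}
These identities are proved in Appendices \ref{appPDE} and \ref{appId}. The first also has the explicit form
\begin{equation}
\label{gain2}
\E\ln\det\bZ^\dag\bZ=\Psi_k(N)-\frac12\int_0^1(1-t)^{(N-1)/2}\big[\det(\bI-t\,\bw\overline{\bw})^{-1/2}-1\big]\frac{dt}{t},
\end{equation}
by (\ref{loss}) and (\ref{gm}) below. This is the mean log-determinant of a complex Wishart matrix with unit covariance and arbitrary pseudo-covariance.

Consider now a cascade with $N_0=k\le N_1,\dots,N_n$. Define a scalar Markov chain by
\begin{equation}
\label{chain}
x_0=1,\qquad x_l\sim Q_{N_l}(b_l^2x_{l-1},\,\cdot\,).
\end{equation}
Let $\bG_0=\bI_k$, let $\bV_l$ be an orthonormal basis of the column space of $\bG_l$, and put $\bZ_l=\bH_l\bV_{l-1}$. The matrices $\bZ_l$ and $\bG_l$ have the same column space. Conditionally on the earlier links, $\bZ_l$ is described by (\ref{HV}). The average $\langle\cdot\rangle$ commutes with scaling of the argument by $b_l^2$. Induction with (\ref{inter}) therefore gives
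\begin{equation}
\label{law}
\E\big[\langle f\rangle(r(\bG_l))\big]=\E f(x_l)
\end{equation}
for every continuous $f$ and every $l$.

\section{Channel Capacity at High SNR}
\label{secCap}

Since $\det\bG_l^\dag\bG_l=\det(\bZ_l^\dag\bZ_l)\det(\bG_{l-1}^\dag\bG_{l-1})$, equations (\ref{gain}) and (\ref{law}) give the following. \textit{For any $n$, any dimensions $N_1,\dots,N_n\ge N_0=k$ and any $q_1,\dots,q_n\in[0,1]$,}
\begin{equation}
\label{main}
\mathcal{D}=\sum_{l=1}^n\Big[\Psi_k(N_l)-\E\,L_{N_l}(b_l^2x_{l-1})\Big].
\end{equation}
Together with (\ref{split}) this determines the constant in (\ref{highSNR}) for every cascade. The digamma terms are the Rayleigh value. The other terms are the price of Hoyt fading, and are found by iterating a one-dimensional integral operator.

For one link with smaller dimension $k$ and larger dimension $N$ we get $\mathcal{D}=\Psi_k(N)-L_N(b^2)$. For example, with $b=\sin\theta$ and $0\le\theta\le\pi/2$, the $2\times2$ channel of \cite{FLC} has $\mathcal{D}=2\psi(1)+\theta\cot\theta$. For two links joined by a keyhole of dimension $N_1=k\le N_0,N_2$,
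\begin{equation}
\mathcal{D}=\Psi_k(N_0)+\Psi_k(N_2)-L_{N_0}(b_1^2)-L_{N_2}(b_2^2).
\end{equation}
If instead the transmitter is the narrowest stage, $N_0=k\le N_1,N_2$, then
\begin{equation}
\mathcal{D}=\Psi_k(N_1)+\Psi_k(N_2)-L_{N_1}(b_1^2)-\int L_{N_2}(b_2^2x)\,Q_{N_1}(b_1^2,dx).
\end{equation}
For $N_1>k$ and $q_2<1$ the loss in the second link thus depends on the fading in the first. It does not vanish even after a Rayleigh link, for which $x_1$ has a beta distribution with mean $(k+1)/(N_1+1)$.

In general, raising $b_l$ leaves $x_0,\dots,x_{l-1}$ unchanged and raises all later $x$'s stochastically. It raises the $l$th loss in (\ref{main}) strictly, because $x_{l-1}>0$ almost surely. Hence \textit{in every cascade $\mathcal{D}$ is strictly increasing in each $q_l$}. At high SNR, the degradation seen in \cite{KP} for one link therefore occurs in every link of every cascade.

\section{Lyapunov Spectrum}
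\label{secLyap}

In this section all links are $N\times N$ and have the same $q$, and $k$ is any integer from $1$ to $N$. We again write $b=\sin\theta$, so that $\cos\theta=2q/(1+q^2)$. The Lyapunov exponents are the almost sure limits $\mu_k=\lim_{n\to\infty}(2n)^{-1}\ln\lambda_k$. Define
\begin{equation}
\label{Fk}
F_k(\nu)=\F\Big(k,\,\nu-k;\,\frac{\nu+1}{2};\,\frac{(1-q)^2}{2(1+q^2)}\Big),\qquad F_0=1.
\end{equation}
The argument equals $\sin^2(\theta/2)$ and is at most $1/2$, so the series converges geometrically. We show in Appendix \ref{appLyap} that, \textit{for all $1\le k\le N$ and $0\le q\le1$,}
\begin{equation}
\label{lyap}
\mu_k=\frac12\,\psi(N-k+1)-\frac12\,\frac{\partial}{\partial\nu}\ln\frac{F_k(\nu)}{F_{k-1}(\nu)}\bigg|_{\nu=N}.
\end{equation}

At $q=1$ all $F_k$ equal $1$, and (\ref{lyap}) is the complex result of \cite{Forrester}. At $q=0$ Gauss's second summation theorem gives
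\begin{equation}
\label{gauss}
F_k(\nu)=\frac{\sqrt{\pi}\,\Gamma(\frac{\nu+1}{2})}{\Gamma(\frac{k+1}{2})\,\Gamma(\frac{\nu-k+1}{2})}.
\end{equation}
The duplication formula for $\psi$ then turns (\ref{lyap}) into the real result $2\mu_k=\ln2+\psi(\frac{N-k+1}{2})$ of \cite{Newman}. Between these ends, \textit{every $\mu_k$ is a strictly increasing function of $q$}. The argument of Sec.~\ref{secCap} controls only the sums $\mu_1+\dots+\mu_k$, and the statement for individual exponents is proved in Appendix \ref{appMono}.

For $k<N$ the sums also have an elementary form. With $S(t)=1+2t\cos\theta+t^2$,
\begin{equation}
\label{elem}
2(\mu_1+\dots+\mu_k)=\Psi_k(N-1)+\frac{\int_0^\infty t^{k-1}S^{-N/2}\ln S\,dt}{2\int_0^\infty t^{k-1}S^{-N/2}\,dt}.
\end{equation}
For $N=2$ and $q<1$ the substitution $t=\sin(\theta-\phi)/\sin\phi$ gives
\begin{equation}
2\mu_1=\psi(1)+\frac1\theta\int_0^\theta\ln\frac{\sin\theta}{\sin\phi}\,d\phi .
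\end{equation}
For large arrays the leading exponents pass from their real to their complex values when $q$ is of order $N^{-1/2}$. Precisely, if $k$ is fixed, $N\to\infty$ and $2q\sqrt N\to\kappa\in[0,\infty)$, then
\begin{equation}
\label{largeN}
N\big[\Psi_k(N)-2(\mu_1+\dots+\mu_k)\big]\to\frac{J_{k+2}(\kappa)}{2J_k(\kappa)},\qquad J_k(\kappa)=\int_0^\infty x^{k-1}e^{-\kappa x-x^2/2}dx .
\end{equation}
The limit equals $k/2$ at $\kappa=0$ and tends to $0$ as $\kappa\to\infty$. Equations (\ref{elem}) and (\ref{largeN}) are also derived in Appendix \ref{appLyap}.

Finally, the equilibrium of the signal subspace itself is explicit. \textit{Let $0<q\le1$ and $1\le k<N$. For every fixed $k$-dimensional subspace $\mathcal{V}_0\subset\mathbb{C}^N$, the law of $\bG_n\mathcal{V}_0$ converges in total variation to the law with density proportional to}
\begin{equation}
\label{stat}
\prod_{i=1}^k\big(1-b^2r_i(\mathcal{V})\big)^{-N/2}
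\end{equation}
\textit{with respect to the unitarily invariant measure on the Grassmannian.} Appendix \ref{appGr} proves this by showing that the chain $\mathcal{V}\mapsto\bH\mathcal{V}$ is reversible.

\section{Conclusion}
\label{secConc}

The links of a Hoyt cascade do not contribute independently to its capacity. At high SNR their dependence is carried exactly by the scalar chain (\ref{chain}). This gives the capacity constant for arbitrary finite cascades, and all Lyapunov exponents for identical square links.

The reduction concerns mean log-determinants. It does not give the capacity at finite SNR, the fluctuations of the mutual information, or the joint equilibrium law of nested subspaces of different dimensions. Spatially correlated cascades and noise added at the relays are also outside the present treatment.

\appendices

\section{Euler-Poisson Equations for the Link Averages}
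\label{appPDE}

Define polynomials $g_m$ by $\prod_i(1-ts_i)^{-1/2}=\sum_mg_m(s)t^m$. Writing $\eta$ as a normalized real Gaussian vector gives
\begin{equation}
\label{gm}
\langle x^m\rangle(s)=\frac{m!}{(k/2)_m}\,g_m(s),\qquad \langle x^m\rangle(\sigma,0,\dots,0)=\frac{(1/2)_m}{(k/2)_m}\,\sigma^m .
\end{equation}
Call a function of $s$ \textit{admissible} if it is holomorphic in the polydisc $|s_i|<1$ and its Taylor series has the form $\sum_m\gamma_mg_m(s)$. Admissible functions form a vector space which is closed under locally uniform limits. It contains $\langle f\rangle$ whenever $f$ is holomorphic in the unit disc. By (\ref{gm}), an admissible function is determined by its values at $s=(\sigma,0,\dots,0)$, $0\le\sigma<1$.

We prove here that $\E\ln\det\bZ^\dag\bZ$ and $\E[\langle x^m\rangle(r(\bZ))]$, as functions on $[0,1)^k$, extend to admissible functions.

\subsection{Holomorphy}
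For $\bw=\mathrm{diag}(w_i)$ with $-1<w_i<1$, the columns $z_i$ of $\bZ$ have joint density
\begin{equation}
\label{dens}
\prod_{i=1}^k\frac{1}{\pi^N(1-w_i^2)^{N/2}}\exp\Big(-\frac{|\re z_i|^2}{1+w_i}-\frac{|\im z_i|^2}{1-w_i}\Big).
\end{equation}
The $i$th exponent can also be written as $-(|z_i|^2-w_i\re z_i^Tz_i)/(1-w_i^2)$. For complex $|w_i|<1$ we have $\re(1\pm w_i)^{-1}>1/2$. So (\ref{dens}) is holomorphic in the $w_i$ and is bounded, locally uniformly, by a constant times $e^{-\tr\bZ^\dag\bZ/2}$.

Let $\Phi(\bZ)$ be integrable against this weight and invariant under $\bZ\mapsto\bZ\mathbf{U}$ for unitary $\mathbf{U}$. Then $\E\Phi$ is holomorphic, symmetric, and even in each $w_i$. It is therefore a symmetric holomorphic function of the $s_i=w_i^2$ in the polydisc. Dominated convergence of functions $\Phi$ implies locally uniform convergence of $\E\Phi$.

\subsection{Smooth approximations}
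For a nonzero vector $v$ put $y(v)=|v^Tv|^2/|v|^4$. A standard circular Gaussian vector $\zeta\in\mathbb{C}^k$ satisfies
\begin{equation*}
\E\Big|\sum_i\sqrt{r_i}\,\zeta_i^2\Big|^{2m}=\sum_{|\alpha|=m}\Big(\frac{m!}{\alpha!}\Big)^2\prod_i(2\alpha_i)!\,r_i^{\alpha_i}=4^m\,m!^2\,g_m(r),
\end{equation*}
and $\E|\zeta|^{4m}=4^m(k/2)_m(h)_m$. Use a basis of $\mathcal{V}$ with $\bV^T\bV=\mathrm{diag}(\sqrt{r_i})$. For a uniform unit vector $v$ in $\mathcal{V}$ we obtain
\begin{equation}
\label{radon}
\E_v\,y(v)^m=\frac{m!}{(h)_m}\,\langle x^m\rangle(r(\mathcal{V})).
\end{equation}
The case $k=N\ge2$ shows that $y\sim\Beta(1,c-1)$ on the unit sphere of $\mathbb{C}^N$.

Let $\xi$ be uniform on the unit sphere of $\mathbb{C}^k$. For $\epsilon>0$ consider
\begin{equation}
\label{Phi}
\Phi_1=\ln\det(\epsilon\bI+\bZ^\dag\bZ),\qquad
\Phi_2=\det(\bZ^\dag\bZ)\,\E_\xi\,\varphi(\bZ\xi),\qquad \varphi(v)=\frac{|v^Tv|^{2m}}{(\epsilon+|v|^2)^{2m+k}}.
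\end{equation}
Both are invariant under $\bZ\mapsto\bZ\mathbf{U}$ and smooth, with polynomially bounded derivatives. For $\bZ$ of rank $k$, the map $\xi\mapsto\bZ\xi/|\bZ\xi|$ onto the unit sphere of the column space has Jacobian $\det(\bZ^\dag\bZ)|\bZ\xi|^{-2k}$. Hence, as $\epsilon\downarrow0$, $\Phi_2$ increases to the average (\ref{radon}) for this space, which is at most $1$. Likewise $\Phi_1$ decreases to $\ln\det\bZ^\dag\bZ$, which is integrable against the Gaussian weight. It thus suffices to show that $\E\Phi_1$ and $\E\Phi_2$ are admissible. For $k=1$ nothing more is needed, so let $k\ge2$.

\subsection{Cayley's operator}
Treat $\bZ$ and $\overline{\bZ}$ as independent variables and write $\partial_{li}=\partial/\partial Z_{li}$. For rows $l<l'$ let
\begin{equation*}
\Omega=\Omega_{ll'}=\partial_{l1}\partial_{l'2}-\partial_{l2}\partial_{l'1}.
\end{equation*}
We claim that $\Omega^2\Phi_1=\Omega^2\Phi_2=0$. Add a variable $2\times2$ matrix $\bM$ to the block of $\bZ$ in rows $l,l'$ and columns $1,2$, keeping $\overline{\bZ}$ fixed. With subscripts denoting derivatives in the entries of $\bM$,
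\begin{equation*}
\Omega(fg)=g\,\Omega f+f\,\Omega g+\{f,g\},\qquad \{f,g\}=f_{11}g_{22}+f_{22}g_{11}-f_{12}g_{21}-f_{21}g_{12}.
\end{equation*}

By Sylvester's determinant identity, $\det(\epsilon\bI+\bZ^\dag\bZ)$ becomes a constant times $d=\det(\bI_2+\mathbf{K}\bM)$ for some $2\times2$ matrix $\mathbf{K}$. Direct differentiation gives $\Omega d=2\det\mathbf{K}$ and $\{d,d\}=2d\det\mathbf{K}$. Therefore
\begin{equation*}
\Omega\ln d=\frac{\Omega d}{d}-\frac{\{d,d\}}{2d^2}=\frac{\det\mathbf{K}}{d},\qquad
\Omega\,\frac1d=-\frac{\Omega d}{d^2}+\frac{\{d,d\}}{d^3}=0 .
\end{equation*}
This proves the claim for $\Phi_1$.

For $\Phi_2$ fix $\xi$. The function $\varphi(\bZ\xi)$ depends on $\bM$ only through $u=\bM(\xi_1,\xi_2)^T$, and $\Omega$ annihilates every function of $u$. By the Cauchy-Binet formula, $\det\bZ^\dag\bZ$ is a linear combination of $1$, the entries $M_{ij}$ and $\det\bM$. Now $\Omega(M_{ij}\varphi)$ is a constant multiple of a first derivative of $\varphi$ in $u$, and
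\begin{equation*}
\Omega(\varphi\det\bM)=2\varphi+u\cdot\nabla_u\varphi .
\end{equation*}
These are again functions of $u$, so a second application of $\Omega$ gives zero.

\subsection{The differential equation}
Let $\Phi$ be either function in (\ref{Phi}), and let $\bw$ be any symmetric matrix of norm less than $1$. Price's theorem for complex Gaussian variables \cite{Bos} states that, with Wirtinger derivatives in $\bw$,
\begin{equation*}
\frac{\partial\,\E\Phi}{\partial w_{ii}}=\frac12\,\E\sum_l\partial_{li}^2\Phi,\qquad
\frac{\partial\,\E\Phi}{\partial w_{ij}}=\E\sum_l\partial_{li}\partial_{lj}\Phi\quad(i<j).
\end{equation*}
Apply it twice and use Lagrange's identity. This gives
\begin{equation}
\label{price}
\Big(4\frac{\partial^2}{\partial w_{11}\partial w_{22}}-\frac{\partial^2}{\partial w_{12}^2}\Big)\E\Phi=\sum_{l<l'}\E\,\Omega_{ll'}^2\Phi=0 .
\end{equation}

Write $\E\Phi=f(s)$, and let $w_{12}=w_{21}$ be the only off-diagonal entries of $\bw$. Near the origin the symmetric function $f$ is holomorphic in $s_3,\dots,s_k$ and in
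\begin{equation*}
e_1=s_1+s_2=|w_{11}|^2+2|w_{12}|^2+|w_{22}|^2,\qquad e_2=s_1s_2=|w_{11}w_{22}-w_{12}^2|^2 .
\end{equation*}
Let $\partial_i=\partial/\partial s_i$. At $w_{12}=0$ and $w_{11},w_{22}>0$, the left side of (\ref{price}) equals $w_{11}w_{22}(4\,\partial_1\partial_2f+2\,\partial f/\partial e_2)$. Also $\partial_1f-\partial_2f=(s_2-s_1)\,\partial f/\partial e_2$. We arrive at the Euler-Poisson equation
\begin{equation}
\label{EP}
(2s_1\partial_1+1)\,\partial_2f=(2s_2\partial_2+1)\,\partial_1f .
\end{equation}
Expand $f=\sum_\alpha\gamma_\alpha\prod_i(1/2)_{\alpha_i}s_i^{\alpha_i}/\alpha_i!$. Then (\ref{EP}) says that $\gamma_{(\alpha_1,\alpha_2+1,\dots)}=\gamma_{(\alpha_1+1,\alpha_2,\dots)}$. By symmetry the same holds for every pair of indices. So $\gamma_\alpha$ depends only on $|\alpha|$, which means that $f$ is admissible.

\section{Proofs of Equations (\ref{gain}) and (\ref{inter})}
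\label{appId}

We first take $s\in[0,1)^k$ and compare admissible functions at $s=(\sigma,0,\dots,0)$. There the first column $z$ of $\bZ$ is a Hoyt vector with parameter $b=\sqrt\sigma$. The other columns are independent standard circular Gaussian vectors.

\subsection{The log-determinant}
Project the other columns on the orthogonal complement of $z$. This writes $\det\bZ^\dag\bZ$ as $|z|^2$ times a complex Wishart determinant with mean logarithm $\Psi_{k-1}(N-1)$. Further,
\begin{equation*}
|z|^2=(1+\sqrt\sigma)\Gamma_1+(1-\sqrt\sigma)\Gamma_2=(\Gamma_1+\Gamma_2)(1+\sqrt\sigma\,t),
\end{equation*}
where $\Gamma_1,\Gamma_2$ are independent standard gamma variables of shape $N/2$. The variable $t$ is symmetric and $t^2\sim\Beta(1/2,N/2)$. Hence
\begin{equation*}
\E\ln|z|^2=\psi(N)+\tfrac12\E\ln(1-\sigma t^2)=\psi(N)-\frac12\sum_{m\ge1}\frac{(1/2)_m}{(c)_m}\frac{\sigma^m}{m}.
\end{equation*}
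By (\ref{loss}) and (\ref{gm}) the last term is $-\langle L_N\rangle(\sigma,0,\dots,0)$. Both sides of (\ref{gain}) are admissible, so they agree on $[0,1)^k$.

\subsection{The transition kernel}
For $N=k$ both sides of (\ref{inter}) equal $f(1)$. Let $N>k$. Polynomials are dense in the continuous functions, so it is enough to take for $f$ the Jacobi polynomials
\begin{equation*}
X_p(x)=\F(-p,\,p+c-1;\,h;\,x),\qquad p=0,1,2,\dots
\end{equation*}
We use the Pfaff-Saalsch\"utz sum
\begin{equation}
\label{saal}
{}_3F_2(-p,A,B;\,C,\,1+A+B-C-p;\,1)=\frac{(C-A)_p(C-B)_p}{(C)_p(C-A-B)_p}.
\end{equation}

\textit{Right side of (\ref{inter}).} By (\ref{saal}), the mean of $X_p$ under $\Beta(h+m,c-h)$ is
\begin{equation*}
{}_3F_2(-p,\,p+c-1,\,h+m;\,h,\,c+m;\,1)=\frac{(c-h)_p(-m)_p}{(h)_p(c+m)_p}.
\end{equation*}
Summing over $m\ge p$ with the weights $(1-x)^a(a)_mx^m/m!$, and then applying Euler's transformation, gives
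\begin{align*}
Q_NX_p(x)&=\frac{(c-h)_p(a)_p}{(h)_p(c+p)_p}(-x)^p(1-x)^a\,\F(a+p,\,c+p;\,c+2p;\,x)\\
&=\frac{(c-h)_p(a)_p}{(h)_p(c+p)_p}(-x)^p\,\F(p+\tfrac k2,\,p;\,c+2p;\,x).
\end{align*}
This is holomorphic in the unit disc, so $\langle Q_NX_p\rangle$ is admissible. We have $4^p(c-h)_p(a)_p=(N-k)_{2p}$ and $4^p(k/2)_p(h)_p=(k)_{2p}$. With (\ref{gm}) we get
\begin{equation}
\label{right}
\langle Q_NX_p\rangle(\sigma,0,\dots,0)=\frac{(N-k)_{2p}}{(k)_{2p}}\,\frac{(1/2)_p}{(c+p)_p}(-\sigma)^p\,\F(p+\tfrac12,\,p;\,c+2p;\,\sigma).
\end{equation}
Only the first factor depends on $k$.

\textit{Left side for $k=1$.} Integrate (\ref{dens}) over $|z|$. The direction $v=z/|z|$ then has density $(1-\sigma)^{N/2}(1-\sqrt\sigma\re v^Tv)^{-N}$ with respect to the uniform law. Averaging over the phase of $v$ turns this into $(1-\sigma)^{N/2}\F(N/2,c;1;\sigma y(v))$. Under the uniform law $y\sim\Beta(1,c-1)$. Hence $r(z)=y(z)$ has exactly the distribution (\ref{Q}) with $k=1$ and $x=\sigma$. In particular, for
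\begin{equation*}
Y_p(v)=\F(-p,\,p+c-1;\,1;\,y(v)),
\end{equation*}
the mean $\E Y_p(z)$ is given by (\ref{right}) with $k=1$.

\textit{Left side for $k\ge2$.} By (\ref{radon}), $\E[\langle X_p\rangle(r(\bZ))]=\E Y_p(v')$, where $v'$ is a uniform unit vector in the column space of $\bZ$. Given $v=z/|z|$, this space is uniform among the $k$-dimensional subspaces containing $v$. So $v\mapsto v'$ is a unitarily invariant Markov kernel on complex projective space, and $1-|v^\dag v'|^2\sim\Beta(k-1,1)$.

The function $Y_p$ is a spherical harmonic of bidegree $(2p,2p)$. Indeed, for $\Delta=\sum_i\partial^2/\partial v_i\partial\overline v_i$,
\begin{equation*}
\Delta\big(|v^Tv|^{2m}|v|^{2j}\big)=4m^2|v^Tv|^{2m-2}|v|^{2j+2}+j(j+N-1+4m)|v^Tv|^{2m}|v|^{2j-2}.
\end{equation*}
With $j=2p-2m$, this shows that $|v|^{4p}\sum_m\gamma_my^m$ is harmonic when $\gamma_{m+1}/\gamma_m=(m-p)(m+p+c-1)/(m+1)^2$. These are the coefficients of $Y_p$.

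By the Funk-Hecke formula, an invariant kernel multiplies every harmonic of bidegree $(d,d)$ by the mean of the zonal function $\F(-d,d+N-1;N-1;1-|v^\dag v'|^2)$; see \cite{Folland} for these functions. By (\ref{saal}) the multiplier is here
\begin{equation*}
{}_3F_2(-d,\,d+N-1,\,k-1;\,N-1,\,k;\,1)=\frac{(N-k)_d}{(k)_d}\cdot\frac{(1)_d}{(N-1)_d}.
\end{equation*}
For $d=2p$ this is the factor which converts (\ref{right}) for $k=1$ into (\ref{right}) for general $k$. The two admissible functions in (\ref{inter}) thus agree at $(\sigma,0,\dots,0)$, and hence on $[0,1)^k$.

\subsection{The boundary $s_i=1$}
Realize the columns as $z_i=[(1+\sqrt{s_i})/2]^{1/2}u_i+\mathrm{j}\,[(1-\sqrt{s_i})/2]^{1/2}u_i'$, with fixed independent standard real Gaussian vectors $u_i,u_i'$. Then $\bZ$ is continuous in $s\in[0,1]^k$. We have $\det\bZ^\dag\bZ=\prod_id_i^2$, where $d_i$ is the distance of $z_i$ from the span of the earlier columns.

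Choose a unit vector $e$ orthogonal to that span and independent of $z_i$. Then $|e^\dag z_i|\le d_i\le|z_i|$. Given $e$, the variable $e^\dag z_i$ is a zero-mean complex Gaussian of unit power, so one of its two real components has variance at least $1/2$. It follows that $\bZ$ has rank $k$ almost surely, and that $\E(\ln\det\bZ^\dag\bZ)^2$ is bounded uniformly in $s$. The left sides of (\ref{gain}) and (\ref{inter}) are therefore continuous on $[0,1]^k$. So are the right sides, and the proof is complete.

\section{Proofs of Equations (\ref{lyap}), (\ref{elem}) and (\ref{largeN})}
\label{appLyap}

Let $\Lambda_k(\bA)$ be the product of the $k$ largest eigenvalues of $\bA^\dag\bA$. The Furstenberg-Kesten theorem \cite{FK}, applied to $k$th exterior powers, says that $n^{-1}\ln\Lambda_k(\bG_n)$ converges almost surely to $\lim n^{-1}\E\ln\Lambda_k(\bG_n)$. This limit is $2(\mu_1+\dots+\mu_k)$.

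Let $\bZ$ consist of the first $k$ columns of $\bH_1$, let $\bA=\bH_n\cdots\bH_2$, and let $\bV$ hold the $k$ leading right singular vectors of $\bA$. Then
\begin{equation*}
\Lambda_k(\bA)\,|\det\bV^\dag\bZ|^2\le\det(\bZ^\dag\bA^\dag\bA\bZ)\le\Lambda_k(\bA)\det\bZ^\dag\bZ .
\end{equation*}
Given $\bA$, the matrix $\bZ^T\overline{\bV}$ is of type $(k,b\bV^\dag\overline{\bV})$. By (\ref{gain}), $\E\ln|\det\bV^\dag\bZ|^2$ is bounded uniformly in $n$. Thus $\E\ln\Lambda_k(\bA)=\mathcal{D}(\bA\bZ)+O(1)$, and (\ref{main}) yields
\begin{equation}
\label{cesaro}
2(\mu_1+\dots+\mu_k)=\Psi_k(N)-\lim_{n\to\infty}\frac1n\sum_{l=0}^{n-1}\E L_N(b^2x_l).
\end{equation}
We show that the last limit equals $\partial_\nu\ln F_k$ at $\nu=N$. Subtracting the results for $k$ and $k-1$ then gives (\ref{lyap}).

For $q=0$ all $x_l$ equal $1$, and the assertion follows from (\ref{gauss}) and the value of $L_N(1)$. Let $q>0$. Put $u=b^2/(1-b^2)=\tan^2\theta$ and
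\begin{equation*}
A_k(u)=\F\Big(\frac k2,\frac{k+1}2;\frac{\nu+1}2;-u\Big).
\end{equation*}
A standard quadratic transformation \cite[Sec.~15.3]{AS}, valid for real $k$, reads
\begin{equation}
\label{quad}
A_k(\tan^2\theta)=\cos^k\theta\;F_k(\nu),\qquad 0\le\theta<\pi/2 .
\end{equation}

Suppose $k<N$. By (\ref{Q}) the kernel $Q_N(b^2x,dx')$ satisfies detailed balance with respect to the probability density
\begin{equation*}
\varpi(x)\propto x^{h-1}(1-x)^{c-h-1}(1-b^2x)^{-a}.
\end{equation*}
It also dominates $(1-b^2)^a$ times the $\Beta(h,c-h)$ law, uniformly in $x$. By Doeblin's theorem the law of $x_l$ converges to $\varpi$. Now substitute $x=v/(1-b^2+b^2v)$. Because $a+k/2=c$, all powers of the denominator cancel, and
\begin{equation*}
\int_0^1(1-tb^2x)^{-k/2}\varpi(x)\,dx=C\int_0^1v^{h-1}(1-v)^{c-h-1}\big(1+(1-t)uv\big)^{-k/2}dv
\end{equation*}
with $C$ independent of $t\in[0,1]$. Euler's integral and the normalization at $t=0$ give, at $\nu=N$,
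\begin{equation}
\label{ratio}
\E_\varpi(1-tb^2x)^{-k/2}=\frac{A_k((1-t)u)}{A_k(u)} .
\end{equation}
For $k=N$ we take for $\varpi$ the point mass at $1$. Then $A_k(u)=(1+u)^{-k/2}$ at $\nu=N$, and (\ref{ratio}) remains true.

Next,
\begin{equation*}
\int_0^1(1-t)^{c-1}\big[(1-t)^m-1\big]\frac{dt}t=-\sum_{i=0}^{m-1}\frac1{c+i}=\frac{\partial}{\partial c}\ln\frac1{(c)_m}.
\end{equation*}
Summing the hypergeometric series term by term shows that
\begin{equation*}
\frac12\int_0^1(1-t)^{c-1}\big[A_k((1-t)u)-A_k(u)\big]\frac{dt}t=\partial_\nu A_k(u)
\end{equation*}
at $\nu=N$ for $|u|<1$. Both sides are analytic in $u$ off $(-\infty,-1]$, so this holds for all $u\ge0$. With (\ref{loss}), (\ref{ratio}) and (\ref{quad}) we get $\E_\varpi L_N(b^2x)=\partial_\nu\ln A_k=\partial_\nu\ln F_k$, as required.

For (\ref{elem}), write $S=(1+t)^2\big[1-4\sin^2(\theta/2)\,t/(1+t)^2\big]$, expand $S^{-\nu/2}$ binomially and integrate term by term. For $\nu>k$ this gives
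\begin{equation*}
\int_0^\infty t^{k-1}S^{-\nu/2}dt=\mathrm{B}(k,\nu-k)\,F_k(\nu).
\end{equation*}
Hence $\partial_\nu\ln F_k=\psi(N)-\psi(N-k)-\frac12\E\ln S$ at $\nu=N$, where $t$ has density proportional to $t^{k-1}S^{-N/2}$. This is (\ref{elem}).

For (\ref{largeN}) put $t=x/\sqrt N$, so that $\frac N2\ln S\to\kappa x+x^2/2$. Both $S^{-N/2}$ and $S^{-N/2}\frac N2\ln S$ are at most $(1+x^2/N)^{-N/4}$, which decreases with $N$. By dominated convergence $N\partial_\nu\ln F_k\to k-\E(\kappa x+x^2/2)$, where $x$ has density $x^{k-1}e^{-\kappa x-x^2/2}/J_k$. Integration by parts gives $\E(\kappa x+x^2)=k$, so the limit is $\frac12\E x^2$.

\section{Monotonicity of the Individual Exponents}
\label{appMono}

For $N=1$ we have $2\mu_1=\psi(1)-L_1(b^2)$ and the assertion is clear. Let $N\ge2$. Primes denote derivatives in $\theta\in(0,\pi/2)$, and $\theta$ decreases as $q$ increases. Put
\begin{equation*}
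\rho=F_k/F_{k-1},\qquad \ell=\partial_\nu\ln\rho\,\big|_{\nu=N}.
\end{equation*}
By (\ref{lyap}), which is continuous in $q$, it suffices to show that $\ell'>0$.

The series of $A_k$ gives $u\,dA_k/du=\frac k2(A_{k+1}-A_k)$ for real $k$. By (\ref{quad}) this is the first of the relations
\begin{equation*}
\sin\theta\,F_k'=k(F_{k+1}-\cos\theta\,F_k)=(\nu-k)(F_{k-1}-\cos\theta\,F_k).
\end{equation*}
The second follows from the first and the symmetry $F_k=F_{\nu-k}$. Therefore
\begin{equation}
\label{ricc}
\sin\theta\,(\ln\rho)'=(\nu-k)(\rho^{-1}-\cos\theta)-(k-1)(\rho-\cos\theta).
\end{equation}
Differentiate in $\nu$, and from now on set $\nu=N$. With $\alpha=N-k$, $\beta=k-1$, $R=\rho^2$ and $P=\rho\cos\theta$, the result is
\begin{equation}
\label{ell}
\ell'=\omega\,(T-\ell),\qquad \omega=\frac{\alpha+\beta R}{\rho\sin\theta},\qquad T=\frac{1-P}{\alpha+\beta R}.
\end{equation}
With $B\sim\Beta(k/2,a)$, Euler's integral gives
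\begin{equation*}
P=\frac{A_k}{A_{k-1}}=\frac{\E(1+uB)^{-(k+1)/2}}{\E(1+uB)^{-(k-1)/2}}\in(0,1).
\end{equation*}
Hence $\omega>0$ and $T>0$, while $T=\ell=0$ at $\theta=0$.

We claim that $T'>0$. The hypergeometric equation reads $F_k''+N\cot\theta\,F_k'=k(N-k)F_k$. It implies
\begin{equation*}
\big(\sin^N\!\theta\;F_{k-1}^2\,\rho'\big)'=(\alpha-\beta)\sin^N\!\theta\;F_kF_{k-1},
\end{equation*}
so $\rho'$ has the sign of $\alpha-\beta$. If $\alpha\le\beta$, then $P'<0$ and $R'\le0$, and the claim follows.

Let $\alpha>\beta$, so that $R'>0$. By (\ref{ricc}), $U=\rho'\sin\theta$ equals $\alpha(1-P)-\beta(R-P)$. Differentiating $P=\rho\cos\theta$ and $P=1-T(\alpha+\beta R)$ gives
\begin{equation*}
(\alpha+\beta R)\,\rho\sin\theta\;T'=W,\qquad W=R-P^2-(P+2\beta TR)\,U .
\end{equation*}
Eliminating $P$ we have
\begin{equation*}
P+2\beta TR=1-\alpha T+\beta TR,\qquad U=\beta+\alpha(\alpha-\beta)T-\beta R\,[1-(\alpha-\beta)T].
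\end{equation*}
Thus $W=c_2(T)R^2+c_1(T)R+c_0(T)$ with polynomial coefficients, where
\begin{equation*}
c_2=\beta^2T\,[1-(\alpha-\beta+1)T],\qquad c_0=-(1-\alpha T)\big[1-\alpha T+\beta+\alpha(\alpha-\beta)T\big].
\end{equation*}
Since $1-\alpha T\ge P>0$, and $\beta$ is either $0$ or at least $1$, we have $c_2\ge0$ and $c_0<0$. At any zero of $W$ we have $T'=0$, and therefore
\begin{equation*}
W'=(2c_2R+c_1)R'=(c_2R^2-c_0)\,R'/R>0 .
\end{equation*}
So $W$ cannot reach zero once it is positive. It is positive at arbitrarily small $\theta$, because $T(0)=0$ and $T>0$ for $\theta>0$. Hence $W>0$ throughout, which proves the claim.

Finally let $E(\theta)=\exp\int_{\pi/4}^\theta\omega$, which is bounded as $\theta\to0$. By (\ref{ell}), $[E(T-\ell)]'=ET'>0$, and $E(T-\ell)\to0$ as $\theta\to0$. Thus $T>\ell$, and $\ell'>0$.

\section{Equilibrium Law of the Signal Subspace}
\label{appGr}

Let $b<1$. For subspaces $\mathcal{V},\mathcal{V}'$ choose orthonormal bases such that $\bD=\bV^T\bV$ and $\bD'=\bV'^T\bV'$ are diagonal and nonnegative. Put $\mathbf{C}=\bI-b^2\bD^2$. The matrix $\widetilde\bZ=\bH\bV\mathbf{C}^{-1/2}$ has column space $\bH\mathcal{V}$. By (\ref{dens}) its density is
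\begin{equation*}
\pi^{-Nk}(\det\mathbf{C})^{N/2}\exp\big(-\tr\widetilde\bZ^\dag\widetilde\bZ+b\re\tr\bD\widetilde\bZ^T\widetilde\bZ\big).
\end{equation*}
Write $\widetilde\bZ=\bV'\bA$ with $\bA$ a complex $k\times k$ matrix. Lebesgue measure becomes a constant times $|\det\bA|^{2(N-k)}d\bA\,d\mathcal{V}'$, where $d\mathcal{V}'$ is the invariant measure on the Grassmannian. The transition density from $\mathcal{V}$ to $\mathcal{V}'$ is therefore a constant times $(\det\mathbf{C})^{N/2}K(\bD,\bD')$, with
\begin{equation*}
K(\bD,\bD')=\int\exp\big(-\tr\bA^\dag\bA+b\re\tr\bD\bA^T\bD'\bA\big)\,|\det\bA|^{2(N-k)}\,d\bA .
\end{equation*}
The substitution $\bA\mapsto\bA^T$ shows that $K(\bD,\bD')=K(\bD',\bD)$. Detailed balance thus holds for the density $(\det\mathbf{C})^{-N/2}$, which is (\ref{stat}). Moreover $|\tr\bD\bA^T\bD'\bA|\le\tr\bA^\dag\bA$ and $\det\mathbf{C}\ge(1-b^2)^k$, so the transition density is bounded below by a positive constant. Doeblin's theorem gives convergence in total variation from every starting subspace.

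\end{document}
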